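# Near-Optimal $L_2$ Norm Approximation of a Matrix from Tile Codebooks and a Bound for Random Block Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many succinct formats cut a matrix into tiles along a grid, replace each tile by a word from a codebook, and limit the total cost of the words. For explicitly listed codebooks, we give a randomized polynomial-time method that never exceeds the budget and, on every input, comes within a factor $O(\min\{\log 2r,\sqrt{\log N/\log\log N}\})$ of the smallest possible $L_2$ error. Here $r$ is the tile height and $N$ is the dimension. The factor is thus an absolute constant for tiles one row high and of any width. For unrestricted tiles it is optimal up to a constant, unless NP has randomized algorithms running in time $s^{O(\log\log s)}$. The analysis uses a new exponential bound for the $L_2$ norm of a random matrix with independent, bounded, zero-mean blocks.

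**Keywords:** Sampling, Matrix Approximation, Quantization, Random Matrix, $L_2$ Norm, Hardness of Approximation.

## 1 Introduction

Storing a large matrix and multiplying it by vectors become cheaper once the matrix is put into a succinct format. Entries may be rounded to $\{0,\pm c\}$, two entries out of every four may be deleted, a run of entries may share one scale factor, or a whole block may be replaced by an index into a codebook. The format is usually dictated by the hardware. The remaining task is to choose, among the exponentially many matrices that it allows, one close to the input $\boldsymbol D$. The $L_2$ (spectral) norm of the residual is the natural measure, since it is the worst error of a product with a unit vector.

Achlioptas and McSherry (2001) [2] sparsified and quantized matrices by independent unbiased sampling. Arora et al. (2006) [3] gave another sampling rule, and Liu et al. (2008) [18] merged the two operations into a single rounding to $\{0,\pm c\}$ that preserves zeros and signs, with error $O(c\sqrt{m+n})$. Achlioptas et al. (2013) [1] nearly minimized the matrix Bernstein bound over sampling distributions for a class of data matrices. Braverman et al. (2021) [7] extended the resulting sparsity bound to all matrices. Quantizers that round whole submatrices are also in use, for instance by Chen et al. (2026) [10], with a quadratic objective in place of the $L_2$ norm.

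Such methods are analyzed through bounds for random matrices. Sharp bounds for independent scalar entries are due to Seginer (2000) [23] and to Bandeira and van Handel (2016) [5]. Bandeira and Ding (2021) [4] treated independent blocks, measuring each block by a scalar bound on its norm. The matrix Bernstein inequality [24] accepts matrix-valued variances. However, when the variances and the block norms are of order one, it bounds the norm only by $O(\log N)$.

Three limitations remain. Firstly, these approximation guarantees do not compare the output with the best matrix that the format allows, and the gap can be large. If $\boldsymbol D$ is an $n\times n$ Hadamard matrix divided by $n$, unbiased rounding to $\{0,\pm1\}$ has error at least $1-1/n$ with high probability, while the zero matrix has error $n^{-1/2}$. Secondly, taking the nearest codeword is no remedy. If all entries are $1/3$ and the alphabet is $\{0,1\}$, its error is $n/3$, while $O(\sqrt n)$ is attainable. Thirdly, entrywise sampling does not respect formats that tie several entries together.

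The objective of this paper is to compete with the best admissible matrix on every input, and to determine how closely this can be done in polynomial time. We settle the question up to constant factors for tiles one row high and for unrestricted tiles, under standard complexity assumptions. For large fixed heights $r$ we place the best factor between the orders $\sqrt{\log r/\log\log r}$ and $\log r$.

## 2 Method and Analysis

The input is $\boldsymbol D\in\mathbb Q^{m\times n}$, and $N=\max\{m+n,16\}$. We write $\|\cdot\|$ for the $L_2$ norm and $\preceq$ for the positive semidefinite order. Logarithms are natural, and all implied constants are absolute.

The rows are partitioned into groups indexed by $a$, and the columns into groups indexed by $b$. A row group and a column group meet in a *tile*, and $\boldsymbol D_{ab}$ is the corresponding submatrix. Let $r$ be the size of the largest row group. By transposition, column groups may be used instead.

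A *format* lists for each tile a finite codebook of rational matrices, each with a nonnegative rational cost, and fixes a budget $K$. A matrix $\widetilde{\boldsymbol D}$ is *admissible* if each of its tiles is a codeword and the total cost is at most $K$. We assume that one exists and put

$$\mathrm{OPT}=\min\{\|\boldsymbol D-\widetilde{\boldsymbol D}\|:\widetilde{\boldsymbol D}\text{ admissible}\}.$$

Costs may count non-zero entries or bits. The format of [18] has $1\times1$ tiles and codebooks $\{0,c\,\mathrm{sgn}(d_{ij})\}$. Two-out-of-four pruning over a finite alphabet has $1\times4$ tiles. Vector quantization with a given codebook has $1\times n$ tiles.

### 2.1 Sampling Method and Its Bound

Each codeword $\boldsymbol Q$ of a tile leaves a residual $\boldsymbol F=\boldsymbol D_{ab}-\boldsymbol Q$, which we call an *option* of that tile. Give the options weights $p_{\boldsymbol F}\ge0$ that sum to one in every tile. Let $\boldsymbol M(p)$ be the $m\times n$ matrix whose tiles are the weighted means of their options, and let

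$$\boldsymbol S_a(p)=\sum_{\boldsymbol F\text{ in row group }a}p_{\boldsymbol F}\boldsymbol F\boldsymbol F^T,\qquad \boldsymbol T_b(p)=\sum_{\boldsymbol F\text{ in column group }b}p_{\boldsymbol F}\boldsymbol F^T\boldsymbol F .$$

The weights are *$\epsilon$-feasible* if $\sum p_{\boldsymbol F}\,\mathrm{cost}(\boldsymbol F)\le K$, every option of positive weight has norm at most $\epsilon$, and

$$\|\boldsymbol M(p)\|\le\epsilon,\qquad \|\boldsymbol S_a(p)\|\le\epsilon^2,\qquad \|\boldsymbol T_b(p)\|\le\epsilon^2\qquad\text{for all }a,b. \tag{1}$$

The method computes feasible weights by convex programming and rounds them in one of two ways. The first samples all tiles independently. The second draws several candidates for each row group and then halves the lists until one candidate is left.

**Theorem 1.** *Given $\boldsymbol D$ and a format with explicitly listed codebooks, a randomized algorithm finds in expected polynomial time an admissible $\widetilde{\boldsymbol D}$ with*

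$$\|\boldsymbol D-\widetilde{\boldsymbol D}\|\le O(\rho)\cdot\mathrm{OPT},\qquad \rho=\min\left\{\log 2r,\ \sqrt{\frac{\log N}{\log\log N}}\right\}.$$

*In particular, the factor is an absolute constant when $r=1$.*

Some formats have too many codewords to list, such as low-precision rows that each carry their own scale. Define a *box* by prescribing a finite alphabet at each position of a tile. A word in a box costs a fixed amount for the box plus the costs of its symbols. Each permitted value of a shared scale gives one box.

**Corollary 1.** *If $r=1$ and every codebook is given as a list of boxes, an admissible matrix with error $O(\mathrm{OPT})$ can be found in expected time polynomial in the length of this description.*

The next theorem shows that these losses cannot be removed.

**Theorem 2.** *There is a constant $c_0>0$ such that the following hold, even when all costs are zero.*

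1. *For $r=1$, achieving a factor smaller than $\sqrt{3/2}$ is NP-hard.*
2. *For every sufficiently large fixed $r$, achieving the factor $c_0\sqrt{\log r/\log\log r}$ on $r\times r$ tiles is NP-hard.*
3. *For unrestricted tiles, no randomized polynomial-time algorithm achieves the factor $c_0\sqrt{\log N/\log\log N}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(s^{O(\log\log s)})$, where $s$ denotes input length.*

*Parts 2 and 3 hold even if all tiles share one codebook.*

### 2.2 Motivation and Analysis

Unbiased sampling forces $\boldsymbol M(p)=\boldsymbol 0$ and accepts whatever variance follows. Condition (1) instead lets a convex program trade bias against variance, in the manner of randomized rounding [21]. The optimal matrix itself satisfies this condition.

**Lemma 1.** *Rational weights that are $\epsilon$-feasible for some $\epsilon\le4\,\mathrm{OPT}$ can be computed in polynomial time.*

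**Proof:** Let $\boldsymbol E$ be an optimal residual and give weight one to its tiles. Then $\boldsymbol M=\boldsymbol E$, while $\boldsymbol S_a$ and $\boldsymbol T_b$ are diagonal blocks of $\boldsymbol E\boldsymbol E^T$ and $\boldsymbol E^T\boldsymbol E$. These weights are therefore OPT-feasible.

The case $\mathrm{OPT}=0$ is detected by taking a cheapest exact codeword in every tile. Otherwise $|\log\mathrm{OPT}|$ is polynomially bounded, and we try the powers of two $\delta$ in this range in increasing order. For each $\delta$, discard the options of norm above $\delta$. Then minimize the convex function

$$\max_{a,b}\{\|\boldsymbol M\|/\delta,\ \|\boldsymbol S_a\|/\delta^2,\ \|\boldsymbol T_b\|/\delta^2\}$$

over the polytope of weights within budget, if it is nonempty. The ellipsoid method [15] does so to additive error one. Stop when the value found is at most two. This happens for some $\delta\le2\,\mathrm{OPT}$, and the weights are then $2\delta$-feasible. □

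To round these weights we need a norm bound that uses only the matrix-valued variances in (1). We prove it from two lemmas. Both split a multiplication operator according to whether it raises or lowers degree, a device familiar from operator Khintchine inequalities [8]. The first extends the estimates of [5] and [23] for random signs from scalars to blocks.

**Lemma 2.** *Let $\boldsymbol Z$ have tiles $s_{ab}\boldsymbol A_{ab}$, with independent uniform signs $s_{ab}$ and fixed matrices $\boldsymbol A_{ab}$. Suppose that $\|\boldsymbol A_{ab}\|\le1$, $\|\sum_b\boldsymbol A_{ab}\boldsymbol A_{ab}^T\|\le\lambda$ and $\|\sum_a\boldsymbol A_{ab}^T\boldsymbol A_{ab}\|\le\lambda$ for all $a,b$. Then for every integer $q\ge1$,*

$$P(\|\boldsymbol Z\|>2e\kappa)\le Ne^{-2q},\qquad \kappa^2=\min\{\lambda+q,\ 3\lambda\sqrt q\}.$$

**Proof:** View the groups as the vertices of a complete bipartite graph whose edges are the tiles. Put $\boldsymbol A_{ba}=\boldsymbol A_{ab}^T$. In this proof $a$ and $b$ denote vertices on opposite sides, in either order. Let

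$$\boldsymbol X=\begin{bmatrix}\boldsymbol 0&\boldsymbol Z\\ \boldsymbol Z^T&\boldsymbol 0\end{bmatrix}.$$

A function $f$ of the signs with values in $\mathbb R^{m+n}$ has an expansion $f=\sum_G f_G\prod_{ab\in G}s_{ab}$ over edge sets $G$. Write $f_{G,a}$ for the coordinates of $f_G$ in group $a$, and put $\|f\|^2=\sum_{G,a}\|f_{G,a}\|^2$, the mean squared length of $f$. Multiplication by $\boldsymbol X$ equals $U+U^*$, where

$$(Uf)_{G,a}=\sum_{b:\,ab\in G}\boldsymbol A_{ab}f_{G\setminus ab,\,b}.$$

Let $f$ have degree less than $q$, and let $d_G(a)$ be the degree of $a$ in $G$. By Cauchy's inequality,

$$\|(Uf)_{G,a}\|^2\le d_G(a)\sum_{b:\,ab\in G}\|\boldsymbol A_{ab}f_{G\setminus ab,\,b}\|^2. \tag{2}$$

Sum over $G,a$ and substitute $H=G\setminus ab$. The degrees on one side of $H$ add up to $|H|<q$, so

$$\|Uf\|^2\le\sum_{H,b}\sum_a(1+d_H(a))\|\boldsymbol A_{ab}f_{H,b}\|^2\le(\lambda+q)\|f\|^2 .$$

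For the second estimate, use (2) only when $d_G(a)\le1+\sqrt q$. These terms contribute at most $(1+\sqrt q)\lambda\|f\|^2$. For the others, the bound on $\sum_b\boldsymbol A_{ab}\boldsymbol A_{ab}^T$ gives

$$\|(Uf)_{G,a}\|^2\le\lambda\sum_{b:\,ab\in G}\|f_{G\setminus ab,\,b}\|^2 .$$

A given $f_{H,b}$ occurs here only for vertices $a$ with $d_H(a)>\sqrt q$, and there are at most $\sqrt q$ of them. These terms contribute at most $\lambda\sqrt q\|f\|^2$.

Hence $\|Uf\|\le\kappa\|f\|$ in degrees below $q$. By duality the same holds for $U^*$, which lowers degree. Applying $\boldsymbol X$ repeatedly to the constant coordinate vectors gives $\mathbb E\operatorname{tr}\boldsymbol X^{2q}\le N(2\kappa)^{2q}$. Markov's inequality completes the proof. □

The second lemma compares a sum of positive matrices with a Poisson variable. It has no dimensional factor, which is essential below.

**Lemma 3.** *Let $\boldsymbol W_0$ be fixed and let $\boldsymbol W_1,\dots,\boldsymbol W_k$ be independent. Suppose that $\boldsymbol 0\preceq\boldsymbol W_b\preceq\boldsymbol I$ for all $b\ge0$ and $\sum_{b\ge1}\mathbb E\boldsymbol W_b\preceq v\boldsymbol I$. Then $\boldsymbol W=\sum_{b\ge0}\boldsymbol W_b$ satisfies*

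$$\|\mathbb Ee^{t\boldsymbol W}\|\le\exp\big(t+v(e^t-1)\big)\qquad(t\ge0).$$

**Proof:** Work in the space of square-integrable vector-valued functions of $\boldsymbol W_1,\dots,\boldsymbol W_k$. Let $\Pi_b$ average over $\boldsymbol W_b$, and put $\Pi_b'=1-\Pi_b$. These commuting projections split a function into orthogonal components

$$f_G=\prod_{b\in G}\Pi_b'\prod_{b\notin G}\Pi_b\,f,$$

and we call $|G|$ the level. Multiplication by $\boldsymbol W_b$ commutes with the projections of all other indices. Thus $\boldsymbol W$ changes the level by at most one.

The part that preserves the level is

$$\boldsymbol W_0+\sum_{b\ge1}(\Pi_b\boldsymbol W_b\Pi_b+\Pi_b'\boldsymbol W_b\Pi_b').$$

It is positive. Since $\Pi_b\boldsymbol W_b\Pi_b\preceq\mathbb E\boldsymbol W_b$ and $\Pi_b'\boldsymbol W_b\Pi_b'\preceq\Pi_b'$, its norm on level $j$ is at most $1+v+j$.

The part that raises the level is $U=\sum_b\Pi_b'\boldsymbol W_b\Pi_b$. Note that $f_H$ is independent of $\boldsymbol W_b$ for $b\notin H$, and that $\boldsymbol W_b^2\preceq\boldsymbol W_b$. For $f$ of level $j$, Cauchy's inequality therefore gives

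$$\|Uf\|^2\le(j+1)\sum_{|H|=j}\sum_{b\notin H}\|\boldsymbol W_bf_H\|^2\le(j+1)v\|f\|^2 .$$

The part that lowers the level is $U^*$.

Now $\mathbb E\boldsymbol W^i$ is the block of $\boldsymbol W^i$ from level zero to level zero. Expanding over paths of levels gives $\|\mathbb E\boldsymbol W^i\|\le(J^i)_{00}$, where $J$ is symmetric and tridiagonal with

$$J_{jj}=1+v+j,\qquad J_{j,j+1}=\sqrt{(j+1)v}.$$

By the three-term recurrence of the Charlier polynomials, $J$ represents multiplication by $1+\xi$ in the orthonormal polynomial basis of a Poisson variable $\xi$ of mean $v$. Hence $(J^i)_{00}=\mathbb E(1+\xi)^i$. Summing the exponential series proves the claim. □

We use two inequalities of Tropp [24]. For independent positive semidefinite $d\times d$ matrices $\boldsymbol Y_a$ and $\theta>0$, his master bound together with $\log x\le x-1$ gives

$$P\Big(\Big\|\sum_a\boldsymbol Y_a\Big\|\ge t\Big)\le d\exp\Big(-\theta t+\Big\|\sum_a\mathbb E(e^{\theta\boldsymbol Y_a}-\boldsymbol I)\Big\|\Big). \tag{3}$$

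For fixed symmetric $d\times d$ matrices $\boldsymbol H_k$ with $\|\sum_k\boldsymbol H_k^2\|\le v$ and independent uniform signs $s_k$,

$$P\Big(\Big\|\sum_ks_k\boldsymbol H_k\Big\|\ge t\Big)\le2d\,e^{-t^2/(2v)}. \tag{4}$$

We can now state the bound for random block matrices. The entries within a tile may depend on each other in any way.

**Theorem 3.** *Let $\boldsymbol B$ be an $m\times n$ random matrix whose tiles are independent, have mean zero and satisfy $\|\boldsymbol B_{ab}\|\le c$. Let $\sigma\ge c>0$ satisfy*

$$\Big\|\sum_b\mathbb E\boldsymbol B_{ab}\boldsymbol B_{ab}^T\Big\|\le\sigma^2,\qquad\Big\|\sum_a\mathbb E\boldsymbol B_{ab}^T\boldsymbol B_{ab}\Big\|\le\sigma^2\qquad\text{for all }a,b.$$

*Then for every integer $q\ge\log N$, with probability at least $1-e^{-q}$,*

$$\|\boldsymbol B\|=O(\Psi(q)),\qquad\Psi(q)=\sigma+c\sqrt{\frac{q}{\log(e+qc^4/\sigma^4)}} .$$

Under the same hypotheses, the matrix Bernstein inequality gives $O(\sigma\sqrt q+cq)$.

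**Proof:** Scale so that $c=1$. Let $\boldsymbol B'$ be an independent copy and put $\boldsymbol Z=(\boldsymbol B-\boldsymbol B')/2$. This matrix satisfies the same hypotheses. Its tiles are symmetrically distributed, so we may write $\boldsymbol Z_{ab}=s_{ab}\boldsymbol A_{ab}$ with all factors independent and $s_{ab}$ uniform signs. The matrices

$$\boldsymbol S_a=\sum_b\boldsymbol A_{ab}\boldsymbol A_{ab}^T,\qquad \boldsymbol T_b=\sum_a\boldsymbol A_{ab}^T\boldsymbol A_{ab}$$

do not depend on the signs. Set

$$\theta=\max\{1,\tfrac18\log(q/\sigma^4)\},\qquad\lambda=2+\sigma^2e^{2\theta}.$$

Let $\boldsymbol P$ be the direct sum of the spectral projections of the $\boldsymbol S_a$ onto $[0,\lambda]$. Define $\boldsymbol Q$ likewise from the $\boldsymbol T_b$. Then

$$\|\boldsymbol Z\|\le\|(\boldsymbol I-\boldsymbol P)\boldsymbol Z\|+\|\boldsymbol Z(\boldsymbol I-\boldsymbol Q)\|+\|\boldsymbol P\boldsymbol Z\boldsymbol Q\| . \tag{5}$$

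Let $\boldsymbol Z_a$ consist of the rows in group $a$, so that $\boldsymbol Z_a\boldsymbol Z_a^T=\boldsymbol S_a$. The square of the first term in (5) is $\|\sum_a\boldsymbol Y_a\|$, where the matrices $\boldsymbol Y_a=\boldsymbol Z_a^T\,1_{(\lambda,\infty)}(\boldsymbol S_a)\,\boldsymbol Z_a$ are independent. The exponential series gives

$$e^{\theta\boldsymbol Y_a}-\boldsymbol I=\boldsymbol Z_a^Th(\boldsymbol S_a)\boldsymbol Z_a,\qquad h(x)=1_{x>\lambda}\frac{e^{\theta x}-1}{x}\le e^{2\theta x-\theta\lambda}.$$

Averaging over the signs leaves a block diagonal matrix with blocks $\boldsymbol A_{ab}^Th(\boldsymbol S_a)\boldsymbol A_{ab}$. Conditionally on $\boldsymbol A_{ab}$, Lemma 3 applies to $\boldsymbol S_a$ with $\boldsymbol W_0=\boldsymbol A_{ab}\boldsymbol A_{ab}^T$. It gives

$$\mathbb E[h(\boldsymbol S_a)\mid\boldsymbol A_{ab}]\preceq\exp(2\theta+\sigma^2e^{2\theta}-\theta\lambda)\boldsymbol I\preceq\boldsymbol I .$$

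Consequently $\sum_a\mathbb E(e^{\theta\boldsymbol Y_a}-\boldsymbol I)\preceq\sigma^2\boldsymbol I$. By (3), the first term in (5) is at most

$$\sqrt{(\sigma^2+2q)/\theta}=O(\Psi(q)),$$

except with probability $ne^{-2q}$. Transposition gives the same bound for the second term, except with probability $me^{-2q}$.

For the third term, condition on all the $\boldsymbol A_{ab}$ and apply Lemma 2 to $\boldsymbol P\boldsymbol Z\boldsymbol Q$. If $\theta=1$, then $\kappa\le\sqrt{\lambda+q}=O(\sigma+\sqrt q)=O(\Psi(q))$. If $\theta>1$, then

$$\kappa=O(\sigma e^\theta q^{1/4})=O(\sqrt q\,e^{-\theta})=O(\Psi(q)).$$

Altogether $\|\boldsymbol Z\|=O(\Psi(q))$, except with probability $2Ne^{-2q}\le2e^{-q}$.

Apply this conclusion to the multiples $jq$, and note that $\Psi(jq)\le\sqrt j\,\Psi(q)$. It follows that $\mathbb E\|\boldsymbol Z\|=O(\Psi(q))$, and that $P(\|\boldsymbol Z\|>t)\le e^{-q}/2$ for some $t=O(\Psi(q))$. Jensen's inequality gives $\mathbb E\|\boldsymbol B'\|\le2\mathbb E\|\boldsymbol Z\|$, so $\|\boldsymbol B'\|\le4\mathbb E\|\boldsymbol Z\|$ with probability at least $1/2$. By independence,

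$$P(\|\boldsymbol B\|>4\mathbb E\|\boldsymbol Z\|+2t)\le2P(\|\boldsymbol Z\|>t)\le e^{-q}.\qquad\square$$

Independent sampling cannot give a factor free of $N$, because among many rows some are unlucky. The next lemma provides a sampler that bounds every row group with certainty and still preserves the marginals. It removes binary digits one at a time, as in [19].

**Lemma 4.** *Suppose that all options have norm at most one, that the weights are multiples of $2^{-L}$, and that*

$$\|\boldsymbol M(p)\|\le5,\qquad\|\boldsymbol S_a(p)\|\le3,\qquad\|\boldsymbol T_b(p)\|\le3. \tag{6}$$

*Put $R=\lceil36\log4r\rceil$. For each row group $a$, one can sample one option per tile in expected time polynomial in $L$ and the input length, choosing each $\boldsymbol F$ with probability $p_{\boldsymbol F}$. The resulting block rows $\boldsymbol E_a$ satisfy*

$$\|\boldsymbol E_a\|^2\le R\quad\text{always},\qquad\sum_a\mathbb E\,\boldsymbol E_a^T\boldsymbol E_a\preceq37\boldsymbol I .$$

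**Proof:** Fix $a$ and pad its options with zero columns to width $n$. For $\ell=L,\dots,1$, suppose that the current weights are multiples of $2^{-\ell}$. In each tile an even number of them are odd multiples. Pair these options within their tiles as $(\boldsymbol F_k,\boldsymbol F_k')$. Draw uniform independent signs $s_k$, repeating the draw until

$$\Big\|\sum_ks_k(\boldsymbol F_k\boldsymbol F_k^T-\boldsymbol F_k'\boldsymbol F_k'^T)\Big\|\le2^{\ell/2}R/3 . \tag{7}$$

Add $s_k2^{-\ell}$ to the weight of $\boldsymbol F_k$ and subtract it from that of $\boldsymbol F_k'$. The weights become nonnegative multiples of $2^{1-\ell}$, so after the last step they select one option per tile.

By (7), at all times

$$\|\boldsymbol S_a\|\le3+\frac R3\sum_{\ell\ge1}2^{-\ell/2}\le R.$$

At the end $\boldsymbol S_a=\boldsymbol E_a\boldsymbol E_a^T$, which proves the first bound.

Paired options have weight at least $2^{-\ell}$. Hence the squares of the matrices summed in (7) add up to at most $2^{\ell+1}R\boldsymbol I$. By (4), a draw is rejected with probability at most $2re^{-R/36}\le1/2$.

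The test (7) is unchanged when all signs are reversed. The accepted signs therefore have mean zero, so the weights form a martingale and the marginals are preserved.

Step $\ell$ changes the weighted mean of the block row by $\boldsymbol\Delta_\ell=2^{-\ell}\sum_ks_k(\boldsymbol F_k-\boldsymbol F_k')$. Conditioning on acceptance at most doubles the expectation of a positive matrix. Thus, with $p'$ the weights before the step,

$$\mathbb E[\boldsymbol\Delta_\ell^T\boldsymbol\Delta_\ell\mid\text{past}]\preceq2\cdot4^{-\ell}\sum_k(\boldsymbol F_k-\boldsymbol F_k')^T(\boldsymbol F_k-\boldsymbol F_k')\preceq4\cdot2^{-\ell}\sum_{\boldsymbol F}p'_{\boldsymbol F}\boldsymbol F^T\boldsymbol F .$$

Martingale increments are orthogonal, and $\mathbb Ep'=p$. Summing over $\ell$ and $a$ gives

$$\sum_a\mathbb E\,\boldsymbol E_a^T\boldsymbol E_a\preceq\boldsymbol M(p)^T\boldsymbol M(p)+4\bigoplus_b\boldsymbol T_b(p)\preceq37\boldsymbol I.\qquad\square$$

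To choose among sampled block rows we use the algorithmic form of the Kadison–Singer theorem [20], [17]. Ezeunala and Jiang (2026) [13] proved it for rank one, and Kathuria (2026) [16] treated higher rank. We quote the version reported by Bansal [6, Theorem 1].

**Lemma 5 ([13] for $r=1$, [6] in general).** *There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm that, given positive semidefinite matrices $\boldsymbol A_k$ of rank at most $r$, finds signs $s_k$ with*

$$\Big\|\sum_ks_k\boldsymbol A_k\Big\|\le C_0\sqrt{\log2r}\ \Big\|\sum_k\|\boldsymbol A_k\|\boldsymbol A_k\Big\|^{1/2}.$$

We can now round any feasible weights without exceeding the budget.

**Lemma 6.** *Given rational $\epsilon$-feasible weights, one can find in expected polynomial time one option per tile, of total cost at most $K$, such that the resulting residual has norm $O(\rho\epsilon)$.*

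**Proof:** Discard the options of weight zero. If $\epsilon=0$, take a cheapest remaining option in each tile. Otherwise scale so that $\epsilon=1$. In each tile subtract the least cost from all costs, and reduce $K$ accordingly.

Put $\eta=N^{-2}$, and let $2^L$ be the least power of two exceeding the number of options. Multiply all weights by $1-\eta$ and round them down to multiples of $2^{-L}$. In each tile give the remainder to an option of cost zero. The total weight moved is at most two, so (6) holds. The expected cost is now at most $(1-\eta)K$. By Markov's inequality, any nonnegative random variable with this expectation is at most $K$ with probability at least $\eta$.

*First rounding.* Sample the tiles independently. Theorem 3 applies to the centered residual with $c=\sigma=2$ and $q=\lceil\log(2/\eta)\rceil$. The residual therefore has norm $O(\sqrt{\log N/\log\log N})$, except with probability $\eta/2$. With probability at least $\eta/2$, this bound and the budget hold together. Both can be checked, so we repeat until they do.

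*Second rounding.* Let $2^h$ be the least power of two that is at least $R\log N$. For every row group draw $2^h$ candidates by Lemma 4, all independently. While each list has $2^\ell$ members, write

$$V_\ell=\Big\|2^{-\ell}\sum_{\text{all candidates }\boldsymbol E}\boldsymbol E^T\boldsymbol E\Big\|,$$

and let $K_\ell$ be $2^{-\ell}$ times the total cost of the candidates.

Apply (3) with $\theta=1/R$, using $e^x-1\le2x$ on $[0,1]$. This gives

$$P(V_h\ge78)\le N\exp(-4\cdot2^h/R)\le\eta/2.$$

Also $\mathbb EK_h\le(1-\eta)K$, because the marginals are exact. After $O(N^2)$ expected attempts we therefore have $V_h\le78$ and $K_h\le K$.

For $\ell=h,\dots,1$, pair the members of each list as $(\boldsymbol E_k,\boldsymbol E_k')$ and put

$$\boldsymbol A_k=[\boldsymbol E_k\ \ \boldsymbol E_k']^T[\boldsymbol E_k\ \ \boldsymbol E_k'].$$

These matrices have rank at most $r$ and norm at most $2R$. The norm of a positive block matrix is at most the sum of the norms of its diagonal blocks, so $\|\sum_k\boldsymbol A_k\|\le2^{\ell+1}V_\ell$. Lemma 5, read on the two diagonal blocks, supplies signs with

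$$\Big\|\sum_ks_k(\boldsymbol E_k^T\boldsymbol E_k-\boldsymbol E_k'^T\boldsymbol E_k')\Big\|\le4C_0\sqrt{2^\ell RV_\ell\log2r}.$$

Keep $\boldsymbol E_k$ if $s_k=1$, and $\boldsymbol E_k'$ otherwise. Reversing all signs selects the complementary half and preserves the last bound. We take the cheaper half, so $K_{\ell-1}\le K_\ell$. Moreover $V_{\ell-1}\le V_\ell+4C_0\sqrt{2^{-\ell}RV_\ell\log2r}$, whence

$$\sqrt{V_{\ell-1}}\le\sqrt{V_\ell}+2C_0\sqrt{2^{-\ell}R\log2r}.$$

At the end each row group has one candidate. The cost is $K_0\le K$, and the residual has norm $\sqrt{V_0}=O(\log2r)$. The better of the two roundings proves the lemma. □

**Proof of Theorem 1:** Apply Lemma 6 to the weights from Lemma 1. □

**Proof of Corollary 1:** Search for $\delta$ as in Lemma 1 and scale it to one. Discard the symbols with error above one, and the boxes that become empty.

The variables are the probability $\pi_\mu$ of each box $\mu$, and the joint probability of $\mu$ with each symbol at each position. Let the row vector $\boldsymbol f_\mu$ be the mean error given $\mu$. Let $v_{\mu j}$ be the mean squared error at position $j$ given $\mu$. Then $\pi_\mu\boldsymbol f_\mu$ and $\pi_\mu v_{\mu j}$ are linear in the variables. Impose these constraints:

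- The expected cost is at most $K$, and $\sum_j\pi_\mu v_{\mu j}\le\pi_\mu$ for each box.
- The numbers $\pi_\mu v_{\mu j}$ sum to at most one along every row and every column.
- The mean residual has norm at most one, and $\|\sum_\mu\pi_\mu\boldsymbol f_\mu^T\boldsymbol f_\mu\|\le1$ in every column group.

The first two items are linear. The third is convex, because $(y,\pi)\mapsto y^2/\pi$ is convex. An optimal matrix satisfies all three when $\delta\ge\mathrm{OPT}$. As in Lemma 1, we find a solution with the bounds in the third item relaxed to two.

Choose rational vectors $\boldsymbol g_\mu$ with $v_{\mu j}\le g_{\mu j}^2\le2v_{\mu j}$, and double the width of every tile. Replace each box $\mu$ of positive probability by the equally weighted options $(\boldsymbol f_\mu,\pm\boldsymbol h\circ\boldsymbol g_\mu)$. Here $\circ$ is the entrywise product, and $\boldsymbol h$ runs over the rows of a Hadamard matrix of order between $n$ and $2n$, truncated to the original tile width. Each option is charged the expected cost given $\mu$.

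Given $\mu$, the second half has mean zero and second moment $\operatorname{diag}(g_{\mu j}^2)$. The new weights are therefore $O(1)$-feasible. Lemma 6 with $r=1$ selects one box per tile, within budget, so that both halves of the widened matrix have norm $O(1)$.

The first half shows that the selected vectors $\boldsymbol f_\mu$ form a matrix of norm $O(1)$. The second shows that the selected $v_{\mu j}$ have row and column sums $O(1)$. Thus the symbol probabilities, given the selected boxes, are $O(1)$-feasible for $1\times1$ tiles and the budget left after paying for the boxes. A second application of Lemma 6 completes the proof. □

### 2.3 Limits of Efficient Methods

We use the standard consequence of the PCP theorem and parallel repetition [22], in the bounded-degree form of Feige (1998) [14].

**Lemma 7 ([14], [22]).** *There is $\gamma>0$ such that, for every integer $u\ge1$, a 3SAT formula of size $s$ can be transformed in time $s^{O(u)}$ into the following data: a simple bipartite graph, a label set for each vertex, and a nonempty set of permitted label pairs for each edge. Degrees and label sets have size at most $7^u$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $2^{-\gamma u}$ fraction of the edges.*

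We turn edges into tiles and make disagreement at a vertex visible in the norm. Assigning a coordinate to each set of mutually conflicting choices is an idea from vector scheduling [9]. The order $\log N/\log\log N$ is also the known threshold for congestion minimization [11].

**Proof of Theorem 2:** For part 1 we reduce from three-dimensional matching [12], on three disjoint sets of equal size. Take $\boldsymbol D=\boldsymbol 0$, with one row for each $x$ in the first set. Its codewords are the indicator vectors of $\{y,z\}$ for the permitted triples $(x,y,z)$. A perfect matching gives orthogonal rows and norm $\sqrt2$. If none exists, every choice contains two rows with inner product at least one, so its norm is at least $\sqrt3$.

For the other parts fix $k\ge2$. Apply Lemma 7 with $u=O(\log k)$ chosen so that $2^{-\gamma u}<k^{-2}$. Put $w=7^u=k^{O(1)}$.

For a vertex $v$, consider pairs $(e,\alpha)$ of an edge at $v$ and a label of $v$. Let $\Gamma_v$ be the family of all sets of at most $k$ such pairs whose labels are distinct. Then $|\Gamma_v|\le(w^2+1)^k$. Let $\boldsymbol P_{v,e,\alpha}$ be the diagonal $0/1$ matrix, indexed by $\Gamma_v$, that marks the sets containing $(e,\alpha)$.

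Each left vertex $a$ becomes a row group. It contains rows indexed by $\Gamma_a$ and, for each edge $ab$, a private copy of $\Gamma_b$. Each right vertex $b$ becomes a column group. It contains columns indexed by $\Gamma_b$ and, for each edge $ab$, a private copy of $\Gamma_a$.

The tile of an edge $e=ab$ has one codeword for every permitted pair $(\alpha,\beta)$. This codeword is zero except for two blocks:

- $\boldsymbol P_{a,e,\alpha}$, in the rows $\Gamma_a$ and the private columns of $e$;
- $\boldsymbol P_{b,e,\beta}$, in the private rows of $e$ and the columns $\Gamma_b$.

All other tiles have only the zero codeword, and $\boldsymbol D=\boldsymbol 0$.

In an admissible matrix, each edge $e$ proposes a label $\alpha_{e,v}$ to each of its endpoints $v$. After permuting rows and columns, the matrix is a direct sum with one block per vertex. That block concatenates the matrices $\boldsymbol P_{v,e,\alpha_{e,v}}$ horizontally or vertically. Therefore

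$$\|\widetilde{\boldsymbol D}\|^2=\max_v\Big\|\sum_{e\ni v}\boldsymbol P_{v,e,\alpha_{e,v}}\Big\|=\max_v\min\{k,\ \text{number of distinct labels proposed to }v\}.$$

A labeling that satisfies every edge gives $\mathrm{OPT}=1$. Conversely, suppose that $\mathrm{OPT}<\sqrt k$. Then in an optimal matrix every vertex receives fewer than $k$ distinct proposals. Choosing one of them at random at each vertex satisfies each edge with probability at least $k^{-2}$, so the formula is satisfiable. Any factor smaller than $\sqrt k$ thus decides satisfiability.

Every group has size at most $(w+1)(w^2+1)^k=e^{O(k\log k)}$, and the groups can be padded with zeros to a common size. For fixed large $r$ we may therefore take $k=\Omega(\log r/\log\log r)$. The reduction is then polynomial, which proves part 2.

For part 3 take $k=\lceil\log s\rceil$. The instance has size $s^{O(\log k)}e^{O(k\log k)}=s^{O(\log\log s)}$. Since $\log N=O(k\log k)$, we have $k=\Omega(\log N/\log\log N)$, as required.

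Finally, to obtain a common codebook, number the tiles. Add $2kj$ to the first entry of tile $j$, both in $\boldsymbol D$ and in each of its codewords, and take the union of all codebooks. The original options are unchanged. A codeword borrowed from another tile leaves an entry error of at least $2k-1\ge\sqrt k$, so the gap persists. □

## 3 Discussion

We have compared a succinct approximation with the best one that its format permits. For explicitly listed codebooks on tiles one row high, the convex condition (1) determines the best $L_2$ error at every budget up to an absolute constant. A matrix attaining that error up to a constant can be found in polynomial time. For unrestricted grid tiles, independent sampling from the same condition gives the best possible order of approximation, under the assumption of Theorem 2. Theorem 3 makes this possible. It treats the rare heavy directions of the rows and of the columns separately, so that the remainder is controlled by random signs alone.

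Two questions are left open. For fixed height $r$, our upper bound $O(\log r)$ does not match the lower bound $\Omega(\sqrt{\log r/\log\log r})$. Also, the method solves a semidefinite program and has large constants, so it lacks the one-pass simplicity of [18]. We do not know whether the same guarantees can be reached in nearly linear time.
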